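# The Worst-Case Regret of Thompson Sampling on the Pareto Front

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case regret of Thompson sampling that plays uniformly from a sampled Pareto front in linear contextual bandits. Suppose there are $L$ objectives, $d>L$ features and $M$ samples per objective. For each fixed $L$, the regret under the best sampling scale is
$$\sqrt T+T\,\mathbb E[Z^{\kappa}]$$
up to factors polynomial in $d$, $M$ and $\log T$. Here $Z$ is the solid angle of the intersection of $M$ random half-spaces in $\mathbb R^d$. The exponent is $\kappa=1/(L-1)$ for the Pareto front and $\kappa=\min\{1,2/(L-1)\}$ for the effective Pareto front. We show that $\sqrt T$ regret requires $\Theta(\log T+\min\{d,L\log T\})$ samples, with a sharp threshold at $M=2d$ when $d$ and $L$ are large. In particular, the $\widetilde O(d^{3/2}\sqrt T)$ bound that Park, Ann and Oh (2025) state for $O(\log L)$ samples is false. We then show that a change in the selection rule attains that rate with two samples, for the entire sampled front.

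## 1 Introduction

In a multi-objective bandit, each arm returns a vector of rewards, and many arms can be optimal at once. A learner with no preference among the objectives usually estimates the Pareto front and plays a uniformly random arm from it [8, 15]. When the estimate is built from upper confidence bounds, this costs essentially no more than learning one objective [15].

It is natural to build the estimate from posterior samples instead [22]. Park, Ann and Oh [18] proposed such an algorithm, `MOL-TS`, for linear contextual bandits. It scores each arm in each objective by the best of $M$ samples. It then plays uniformly from the *effective* Pareto front, which consists of the arms that no mixture of arms dominates. They observed that $M=O(\log L)$ samples make a fixed arm optimistic in all objectives with constant probability, and they stated a regret bound of $\widetilde O(d^{3/2}\sqrt T)$.

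We show that a constant probability of optimism is not enough. With one objective, an optimistic sample forces the learner to explore. With two, it only adds an arm to the front, and that arm may almost never be chosen. The regret is therefore governed by how often optimism fails somewhere along the front. We compute this cost.

Our contributions are the following.

- **A counterexample (Theorem 1).** With the tuning of [18], `MOL-TS` has Pareto regret $\Omega(\min\{\sqrt{KT},T/\log T\})$ on a fixed set of $K$ arms with $d=L=2$.
- **The regret for every number of samples (Theorem 2).** We prove matching upper and lower bounds in terms of a fractional moment of a random solid angle. They cover both the effective and the ordinary front. Inflating the sampling variance does not avoid the lower bound.
- **Sample thresholds (Corollary 1).** The number of samples needed for $\sqrt T$ regret is $\frac12\log_2T$ in fixed dimension, $\frac1{2\kappa}\log_2T$ in high dimension with $L$ fixed, and $2d$ in high dimension with $L\ge d$.
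- **A two-sample algorithm (Theorem 3).** Playing the most uncertain arm of the sampled front with probability $1/2$ gives regret $\widetilde O(d^{3/2}\sqrt T)$ with $M=2$. The bound does not depend on $K$ and holds for all arms of the sampled front simultaneously.

## 2 Related works

Drugan and Nowé [8] introduced Pareto regret. Lu et al. [15] obtained $\widetilde O(d\sqrt T)$ regret by playing uniformly from an optimistic front. Pareto regret alone can be made small by attending to a single objective [12, 21], so the difficulty lies in playing across the front. Xu [20] studies balanced allocation over the front with finitely many arms.

Yahyaa and Manderick [22] proposed Pareto Thompson sampling without an analysis. The closest work to ours is [18], from which we take the model, the effective front and the algorithm. Elahi, Kocaoglu and Ghasemi [10] prove near-$\sqrt T$ *Bayesian* regret for Pareto Thompson sampling in finite-action models of fixed size. Our bounds are frequentist and allow the number of arms to grow.

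For one objective, a constant probability of optimism suffices [2, 3]. Taking the best of several samples was used in reinforcement learning [4] and in assortment selection [16]. Hamidi and Bayati [13] showed that linear Thompson sampling can fail without variance inflation. The failure studied here persists under inflation.

Selecting the most uncertain candidate comes from multi-objective optimization [5, 23]. Belakaria et al. [5] apply this rule to sampled fronts in experiments and analyze it for confidence bounds. Our proof of Theorem 3 adapts the saturated-arm argument of [3]. The solid angle $Z$ is the Gardner volume of the spherical perceptron [11], and Wendel [19] computed the probability that it is positive. Our approximations of the front follow Dudley [9], Bronshtein and Ivanov [6], and Papadimitriou and Yannakakis [17].

## 3 Preliminaries

### 3.1 Notations

Superscripts $(\ell)$ index objectives, and $x(i)$ is the $i$th coordinate of $x$. We write $\mathcal S^L$ for the probability simplex in $\mathbb R^L$ and $\Phi$ for the standard normal distribution function. The letter $C$ denotes an absolute constant that may change between occurrences. Throughout, $d,L\ge2$, and $T\ge16$ is even.

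### 3.2 Problem settings

In round $t\in[T]$, each of $K$ arms has a feature vector $x_{t,a}\in\mathbb R^d$, which may depend on the past. Its mean reward vector $\mu_{t,a}\in\mathbb R^L$ has coordinates $\mu^{(\ell)}_{t,a}=x_{t,a}^\top\theta_*^{(\ell)}$, where the parameters $\theta_*^{(\ell)}$ are unknown. The learner plays $a_t$ and observes $r_t=\mu_{t,a_t}+\xi_t$. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the past and on the current features.

### 3.3 Pareto optimality and effective Pareto optimality

A vector $v$ *dominates* $v'$ if $v\ge v'$ coordinatewise and $v\ne v'$.

**Definition 1 (Fronts).** Given vectors $(v_a)_a$, the *Pareto front* is the set of arms dominated by no $v_{a'}$. The *effective Pareto front* is the set of arms dominated by no point of $\operatorname{conv}\{v_{a'}\}$.

**Definition 2 (Gaps and regrets).** Let
$$\Delta^{PR}_{t,a}=\max_{a'}\min_\ell\big(\mu^{(\ell)}_{t,a'}-\mu^{(\ell)}_{t,a}\big),\qquad 
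\Delta^{EPR}_{t,a}=\max_{v\in\operatorname{conv}\{\mu_{t,a'}\}}\min_\ell\big(v^{(\ell)}-\mu^{(\ell)}_{t,a}\big).$$
The regrets $PR(T)$ and $EPR(T)$ are the sums of these gaps over the arms played.

For every $w\in\mathcal S^L$,
$$0\le\Delta^{PR}_{t,a}\le\Delta^{EPR}_{t,a}\le\Delta^w_{t,a}:=\max_{a'}w^\top(\mu_{t,a'}-\mu_{t,a}).\tag{1}$$

We use two standard facts (see [18, Appendix A]).

1. Each arm of the effective front maximizes $w^\top v_a$ for some $w\in\mathcal S^L$. This follows by separation.
2. For each $w\in\mathcal S^L$, some maximizer lies on the effective front, namely one with the largest coordinate sum. If all maximizers have the same vector, they therefore all lie on both fronts.

## 4 Algorithm: `MOL-TS` and its variants

We fix the regularizer at $1$ and put
$$V_t=I+\sum_{s<t}x_{s,a_s}x_{s,a_s}^\top,\qquad \hat\theta^{(\ell)}_t=V_t^{-1}\sum_{s<t}x_{s,a_s}r_s^{(\ell)},\qquad \sigma_{t,a}=\|x_{t,a}\|_{V_t^{-1}}.$$
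We call $\sigma_{t,a}$ the *width* of arm $a$.

> **Algorithm 1** (`MOL-TS` [18]). **Input:** $M\ge1$ and deterministic scales $c_t>0$. In round $t$:
>
> 1. For $\ell\in[L]$ and $m\in[M]$, draw independent $g^{(\ell)}_{t,m}\sim\mathcal N(0,I_d)$. Set $\tilde\theta^{(\ell)}_{t,m}=\hat\theta^{(\ell)}_t+c_tV_t^{-1/2}g^{(\ell)}_{t,m}$.
> 2. Score each arm by $\tilde\mu^{(\ell)}_{t,a}=\max_m x_{t,a}^\top\tilde\theta^{(\ell)}_{t,m}$.
> 3. Let $\tilde{\mathcal C}_t$ be the effective Pareto front of the scores.
> 4. Play a uniformly random arm of $\tilde{\mathcal C}_t$.

We call this the *effective version* and measure it by $EPR$. The *plain version* uses the Pareto front in step 3 and is measured by $PR$. Let
$$\beta_t=1+\sqrt{d\log\big(LT(1+(t-1)/d)\big)},\qquad M_0=\lceil1-\log L/\log0.85\rceil.$$
The *original tuning* is $c_t=\beta_t$ and $M=M_0$. This is the tuning of [18, Theorem 2] with $\delta=1/T$.

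## 5 Regret analysis

### 5.1 Assumptions

**Assumption 1.** All feature vectors and parameters have Euclidean norm at most $1$.

**Assumption 2.** Each $\xi_t^{(\ell)}$ is centered and $1$-sub-Gaussian, given everything up to and including the choice of $a_t$.

Put
$$\Gamma=\sqrt d+\sqrt{2\log(LMT^2)},\qquad b=\beta_T+\Gamma\max_tc_t.$$
Let $\hat{\mathcal E}_t$ be the event that $\|\hat\theta^{(\ell)}_t-\theta^{(\ell)}_*\|_{V_t}\le\beta_t$ for all $\ell$. Let $\tilde{\mathcal E}_t$ be the event that $\|g^{(\ell)}_{t,m}\|\le\Gamma$ for all $\ell,m$. By the results in Appendix F, $\mathbb P(\hat{\mathcal E}_t^c)\le1/T$ and $\mathbb P_t(\tilde{\mathcal E}_t^c)\le T^{-2}$. On both events,
$$\|\tilde\mu_{t,a}-\mu_{t,a}\|_\infty\le b\,\sigma_{t,a}\quad\text{for every arm }a.\tag{2}$$

### 5.2 Why is constant optimism not enough?

Consider three kinds of arms. An uncertain arm $G$ dominates many arms of type $B$. Many further arms of type $S$ are optimal and incomparable with both.

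When $G$ is scored optimistically, it joins the front, but the learner almost always plays $S$. So $G$ stays uncertain. When $G$ is scored pessimistically, the $B$ arms join the front and are played. Regret accumulates while almost nothing is learned.

**Theorem 1 (Lower bound on a fixed arm set).** *Let $d=L=2$, let $K\ge3$ be odd, and suppose $c_t\ge\beta_t$ and $T\ge Cb^2$. There are parameters and a fixed set of $K$ arms such that, for every noise satisfying Assumption 2, both versions of Algorithm 1 have*
$$\mathbb E[PR(T)]\ge\frac{2^{-M}}{CM}\min\Big\{\sqrt{KT},\frac Tb\Big\}-1.$$

Under the original tuning, $M=6$ and $b=O(\log T)$. Taking $K=T+1$ gives regret $\Omega(T/\log T)$. This contradicts Theorem 2 of [18] and its corollary, whose bounds do not depend on $K$.

The gap is in the one-step bound of [18, Appendix B.2]. There the weight $w_t$ is defined from the arm played. Hence the comparator $\bar a_*$ and the narrowest unsaturated arm $\bar a_t$ both depend on the current samples. The proof applies a fixed-arm optimism bound to the first, and takes the width of the second outside a conditional expectation. Neither step is justified for these random arms.

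### 5.3 Worst-case regret bound

A larger front offers more places where optimism can fail. The following quantity measures their combined effect.

**Definition 3 (Solid-angle moment).** Let $g_1,\dots,g_M$ be independent standard Gaussian vectors in $\mathbb R^k$. Let $Z_{M,k}$ be the fraction of the unit sphere on which $\max_mu^\top g_m<0$. For $0<\kappa\le1$, put
$$\Psi_\kappa(M,k)=\mathbb E[Z_{M,k}^\kappa].$$
Set $\kappa_L=\min\{1,2/(L-1)\}$ for the effective version and $\kappa_L=1/(L-1)$ for the plain version.

Call the scales *admissible* if there is $c>0$ such that $c\le c_t\le2c$ for all $t>T/2$. Every constant scale is admissible, and so is $c_t=\beta_t$. Let $\mathcal R(T)$ be the infimum over admissible scales of the worst-case expected regret, with $M,d,L$ given and $K$ unrestricted.

**Theorem 2 (Regret for every number of samples).** *The following hold for both versions and every $M\ge1$.*

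*(a) With $c_t=M\sqrt d\,\beta_T$, and with any rule in step 4 that plays from the sampled front, the expected regret is at most*
$$\widetilde O(Md^2\sqrt T)+CL^2d\,(\log T)\,T\,\Psi_{\kappa_L}(M,d).$$

*(b) For all admissible scales and every integer $2\le r\le\min\{L,d-1\}$, there is an instance on which Algorithm 1 has*
$$\mathbb E[PR(T)]\ge\frac{T\,\Psi_{\kappa_r}(M,d-r)}{CM^4d^5\Gamma^3}-1.$$
*Its rewards are noiseless and its features are fixed in advance. In each round, the feature vectors are either all equal or all distinct.*

*(c) If $d>L$, then $\mathcal R(T)$ is within a factor $(dM\log T)^{C_L}$ of*
$$\sqrt T+T\,\Psi_{\kappa_L}(M,d),$$
*where $C_L$ depends only on $L$.*

**Corollary 1 (Sample thresholds).** *Let $T\to\infty$ with $d\ge3$ and $d,L,M\le T^{o(1)}$.*

1. *If $L$ and $d>L$ are fixed, then $\mathcal R(T)=T^{o(1)}(\sqrt T+2^{-M}T)$.*
2. *If $L$ is fixed and $d/\log T\to\infty$, then $\mathcal R(T)=T^{o(1)}(\sqrt T+2^{-\kappa_LM}T)$.*
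3. *Suppose $L\ge d$ and $d/\log T\to\infty$, and fix $\epsilon\in(0,1)$. Then $\mathcal R(T)=T^{1-o(1)}$ if $M\le(2-\epsilon)d$, and $\mathcal R(T)=T^{1/2+o(1)}$ if $M\ge(2+\epsilon)d$.*
4. *Let $M^\star=\log T+\min\{d,L\log T\}$. Then $\mathcal R(T)\ge T^{0.9}$ for large $T$ if $M\le M^\star/C$, and $\mathcal R(T)=T^{1/2+o(1)}$ if $M\ge CM^\star$.*

The original scale also works once $M$ is of this order.

**Proposition 1.** *If $c_t=\beta_t$ and $M\ge C(\log(LT)+\min\{d,L\log(LT)\})$, both versions have expected regret $\widetilde O(d^{3/2}\sqrt T)$.*

**Discussions of Theorem 2 and Corollary 1.** The formula reflects a trade-off for the adversary. It can place $N$ uncertain arms on the front, each improving on a well-estimated arm by about $N^{-\kappa}$. Given the samples, one of $N$ random directions is pessimistic with probability about $\min\{1,NZ\}$. Optimizing $N^{-\kappa}\mathbb E\min\{1,NZ\}$ over $N$ gives $\mathbb E Z^\kappa$, up to a factor $O(M)$.

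The result also gives a quantitative reason to use the effective front. For fixed $L\ge3$ in high dimension, it lowers the required number of samples from $\frac{L-1}2\log_2T$ to $\frac{L-1}4\log_2T$.

### 5.4 Two samples suffice with a different selection rule

The lower bounds use the fact that uniform selection can ignore an informative arm on the front. We now remove this defect. Define the *front error*
$$D_t=\sup\big\{\Delta^w_{t,a}:\ w\in\mathcal S^L,\ a\in\tilde{\mathcal C}_t,\ a\text{ maximizes }w^\top\tilde\mu_{t,a}\big\}.$$
By Section 3.3, every arm of $\tilde{\mathcal C}_t$ has effective Pareto gap at most $D_t$. Conversely, for every preference $w$, the set $\tilde{\mathcal C}_t$ contains an arm within $D_t$ of optimal.

**Theorem 3 (Accuracy of the whole sampled front).** *Suppose that $M\ge2$ and $c_t\ge4\beta_t$, or that $M\ge M_0$ and $c_t\ge\beta_t$. In the effective version, replace step 4 by any rule that plays from $\tilde{\mathcal C}_t$ and, given the past and the samples, picks a widest arm of $\tilde{\mathcal C}_t$ with probability at least $\gamma$. Then*
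$$\mathbb E[EPR(T)]\le\mathbb E\sum_{t=1}^TD_t\le33\,b\sqrt{\frac{2dT\log(1+T)}\gamma}+3.$$

**Discussions of Theorem 3.** Take $M=2$, $c_t=4\beta_t$ and $\gamma=1/2$. The bound is then $\widetilde O(d^{3/2}\sqrt T)$, with logarithmic dependence on $L$ and none on $K$. In the remaining rounds the arm may be chosen uniformly, or by a user who has seen the samples.

Uniform selection satisfies the hypothesis with $\gamma=1/K$. Together with Theorem 1, this shows that the worst-case regret of the original `MOL-TS` for $d=L=2$ is $\widetilde\Theta(\min\{\sqrt{KT},T\})$.

## 6 Discussions

Uniform selection from a sampled front achieves $\sqrt T$ regret only when $M$ is large enough to make pessimism polynomially rare in $T$. The scores then behave much like upper confidence bounds. A constant probability of optimism becomes sufficient again once the selection rule gives weight to uncertainty.

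We have not optimized the polynomial factors in Theorem 2. Its lower bound uses many arms, which Theorem 3 shows to be unavoidable. The sharp joint dependence on $K$ and $M$ remains open.

## A Proof of Theorem 1

We will use the estimate
$$\Phi(-1/M)^M\ge2^{-M}(1-0.8/M)^M\ge2^{-M}/5.\tag{3}$$

Write $K=2n+1$, and put
$$m_0=\lceil16b^2\rceil,\qquad Q=m_0+T/n,\qquad\eta=\frac1{100M\sqrt Q}.$$
Let $\theta_*^{(1)}=(\frac12,\frac12)$ and $\theta_*^{(2)}=(-\frac12,\frac12)$. The arms are as follows.

| Type | Number | Feature | Mean reward |
|---|---|---|---|
| $S$ | $n$ | $e_1$ | $(1/2,-1/2)$ |
| $B$ | $n$ | $0$ | $(0,0)$ |
| $G$ | $1$ | $\eta e_2$ | $(\eta/2,\eta/2)$ |

The matrix $V_t$ is diagonal. Each $B$ arm has score zero and Pareto gap $\eta/2$. On $\hat{\mathcal E}_t\cap\tilde{\mathcal E}_t$, inequality (2) gives $\|\tilde\mu_{t,G}\|_\infty\le\eta(\frac12+b)<\frac14$.

**Arm $G$ is rarely played.** Call a round *early* if type $S$ has been played fewer than $m_0$ times before it, and *late* otherwise.

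Consider an early round on $\hat{\mathcal E}_t$. Since $c_t\ge\beta_t$, the events $\tilde\mu^{(1)}_{t,S}\ge\frac12$ and $\tilde{\mathcal E}_t$ hold together with conditional probability at least $\Phi(-1)-T^{-2}\ge\frac18$. The $S$ arms are then the only maximizers of objective 1, so one of them is played with probability at least $\frac13$. The expected number of early rounds is therefore at most $24m_0+1\le25m_0$.

In a late round on $\hat{\mathcal E}_t\cap\tilde{\mathcal E}_t$, inequality (2) gives
$$\tilde\mu^{(1)}_{t,S}>\tfrac14,\qquad\tilde\mu^{(2)}_{t,S}<-\tfrac14.\tag{4}$$
All $S$ arms are then on the front, so $G$ is played with probability at most $1/n$. The total number $n_G$ of plays of $G$ thus satisfies
$$\mathbb En_G\le25m_0+T/n+2\le27Q.$$

**Type $B$ is often played.** Put
$$X_t=\frac{\eta^2}2\sum_{s<t}\mathbf 1\{a_s=G\}+\eta\Big|\sum_{s<t}\xi_s^{(2)}\mathbf 1\{a_s=G\}\Big|.$$
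Then $\sqrt{V_t(2,2)}\,|\hat\theta_t^{(2)}(2)|\le X_t$. The noise sum is a martingale with second moment at most $\mathbb En_G$. Hence
$$\mathbb EX_t\le\tfrac{27}2\eta^2Q+\eta\sqrt{27Q}\le\frac1{16M}.$$

Fix $t>T/2$. By Markov's inequality, round $t$ is early with probability at most $50m_0/T\le\frac14$. So with probability at least $\frac12$, the round is late, $\hat{\mathcal E}_t$ holds and $X_t\le1/M$.

Condition on such a history. Since $c_t\ge1$, we have $\tilde\mu^{(2)}_{t,G}<0$ whenever $\max_mg^{(2)}_{t,m}(2)<-1/M$. If $\tilde{\mathcal E}_t$ also holds, then by (4) the $B$ arms are the only maximizers of objective 2. One of them is then played with probability at least $\frac13$. By (3),
$$\mathbb E[PR(T)]\ge\frac T2\cdot\frac12\cdot\frac13\Big(\frac{2^{-M}}5-\frac1{T^2}\Big)\frac\eta2.$$
The theorem follows because $T/\sqrt Q\ge\min\{\sqrt{KT},T/b\}/C$. ∎

## B Random cones

Fix $M$ and $\kappa\in(0,1]$, and let $g_1,\dots,g_M$ be as in Definition 3. For a finite set $U$ of unit vectors in $\mathbb R^k$, define
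$$A(U,s)=\{\exists u\in U:\ \max_mu^\top g_m<s\},\qquad H_k(N)=\sup_{|U|\le N}\mathbb P(A(U,0)),\qquad\tau_k=\frac1{M\sqrt k}.$$
Note that $H_k(N)\ge H_k(1)=\mathbb EZ_{M,k}=2^{-M}$.

**Lemma 1.** *For all $N$, we have $H_k(N)\le N^\kappa\Psi_\kappa(M,k)$. For some $N$, which can be taken to be $1$ if $\kappa=1$,*
$$H_k(N)\ge N^\kappa\Psi_\kappa(M,k)/(4M).$$

*Proof.* Write $Z=Z_{M,k}$. Applying a uniformly random orthogonal map to $U$ does not change $\mathbb P(A(U,0))$. A union bound, conditionally on the $g_m$, gives
$$\mathbb P(A(U,0))\le\mathbb E\min\{1,NZ\}\le N^\kappa\mathbb EZ^\kappa.$$

The second claim is clear for $\kappa=1$. In general, let $\Xi=\sup_NN^{-\kappa}H_k(N)$, so that $\Xi\ge2^{-M}$. For $s\in(0,1]$, take $N=\lceil s^{-1/\kappa}\rceil$ independent uniform directions. Then
$$\tfrac12\mathbb P(Z^\kappa>s)\le\mathbb E[1-(1-Z)^N]\le H_k(N)\le2\Xi/s.$$
Integrating over $s\in[2^{-M},1]$ gives $\mathbb EZ^\kappa\le2^{-M}+4\Xi M\log2<4M\Xi$. ∎

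The next lemma shows that a margin of $\tau_k$ changes these probabilities little.

**Lemma 2.** *(i) For every $U$, we have $\mathbb P(A(U,\tau_k))\le12k\,H_k(|U|)$.*

*(ii) For every $N$ there is a set $U$ with $1\le|U|\le N$, with $u(1)\ge k^{-1/2}$ for all $u\in U$, and with $\mathbb P(A(U,-\tau_k))\ge H_k(N)/(24k)$.*

*Proof.* First suppose that $U$ is nonempty and that some unit vector $v$ has $u^\top v\ge k^{-1/2}$ for all $u\in U$. Let $s\ge-\tau_k$ and $p=\mathbb P(A(U,s))$. By (3), $p\ge2^{-M}/5$.

If $(g_m)_m\in A(U,s+\tau_k)$, then $(g_m-v/M)_m\in A(U,s)$. This shift has squared norm $1/M$ in $\mathbb R^{Mk}$. Its Gaussian likelihood ratio therefore has $L^{M+1}$ norm $\sqrt e$. By Hölder's inequality,
$$\mathbb P(A(U,s+\tau_k))\le\sqrt e\,p^{M/(M+1)}\le\sqrt{10e}\,p\le6p.\tag{5}$$

An arbitrary $U$ splits into at most $2k$ parts of this kind, with $v\in\{\pm e_1,\dots,\pm e_k\}$. Summing (5) with $s=0$ proves (i).

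For (ii), start with a set whose event $A(U,0)$ has probability at least $H_k(N)/2$. Keep the part of largest probability, map its vector $v$ to $e_1$ orthogonally, and apply (5) with $s=-\tau_k$. ∎

**Lemma 3.** *For $k,j\ge1$,*
$$\Psi_\kappa(M,k+j)\le4M\,(CM(k+j))^{3j/2}\,\Psi_\kappa(M,k).$$

*Proof.* Let $U$ consist of at most $N$ unit vectors in $\mathbb R^{k+1}$, and put $J=\lceil2\pi\sqrt M/\tau_k\rceil$. For each $u\in U$, round the polar angle of its last two coordinates to the nearest multiple of $2\pi/J$. The rounded vectors lie in $J$ subspaces of dimension $k$.

Except with probability $Me^{-2M}\le2^{-M}$, the last two coordinates of every $g_m$ have norm at most $2\sqrt M$. In that case rounding changes each $u^\top g_m$ by at most $\tau_k$. Applying Lemma 2(i) in each subspace gives
$$H_{k+1}(N)\le12kJ\,H_k(N)+2^{-M}\le(CMk)^{3/2}H_k(N).$$
Iterate $j$ times and apply both parts of Lemma 1. ∎

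**Lemma 4.** *Let $W=\mathbb P(Z_{M,k}>0)$ and $\Psi=\Psi_\kappa(M,k)$.*

*(i) We have $2^{-M}\le\Psi\le2^{-\kappa M}W^{1-\kappa}\le W$.*

*(ii) If $k>9M$, then $\Psi\ge\frac12\Big(\frac12\cdot\frac{\sqrt k-3\sqrt M}{\sqrt k+3\sqrt M}\Big)^{\kappa M}$.*

*(iii) If $M\le2k$, then $\Psi\ge(Ck^2)^{-\kappa k}/(48k)$.*

*Proof.* (i) Use $Z\le Z^\kappa$, Hölder's inequality, and $2^{-M}=\mathbb EZ\le W$.

(ii) Let $G$ be the matrix with rows $g_m^\top$. With probability at least $1-2e^{-2M}\ge\frac12$, its singular values lie between $s_-$ and $s_+$, where $s_\pm=\sqrt k\pm3\sqrt M$.

Now $Z$ is the measure of the negative orthant under $\mathcal N(0,GG^\top)$. The density of this law is at least $(2\pi)^{-M/2}s_+^{-M}e^{-\|x\|^2/(2s_-^2)}$. Integrating gives $Z\ge(s_-/(2s_+))^M$.

(iii) Wendel's formula gives $W\ge\frac12$. With probability at least $\frac34$, all $\|g_m\|$ are at most $C\sqrt k$. Let $U$ be a $\tau_k/(C\sqrt k)$-net of the sphere, of size at most $(C'k^2)^k$. On both events, $A(U,\tau_k)$ occurs. Lemmas 1 and 2 then give $\frac14\le12k|U|^\kappa\Psi$. ∎

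## C Proof of Theorem 2

### C.1 Upper bound

We first replace the true front by a small set that does not depend on the samples.

**Lemma 5.** *Let $(\mu_a)_a$ be finitely many points of $[-1,1]^L$, and let $0<\epsilon\le2$. There is a set $\mathcal K$ of arms with $|\mathcal K|^{\kappa_L}\le96L/\epsilon$ and the following property.*

- *Effective version: $\max_{a\in\mathcal K}w^\top\mu_a\ge\max_aw^\top\mu_a-\epsilon$ for all $w\in\mathcal S^L$.*
- *Plain version: every arm $a'$ has some $a\in\mathcal K$ with $\mu_a\ge\mu_{a'}-\epsilon\mathbf 1$.*

*Proof.* For the plain version, divide the range of each of the last $L-1$ coordinates into $\lceil2/\epsilon\rceil\le4/\epsilon$ equal intervals. In each nonempty cell, keep an arm with the largest first coordinate.

For the effective version, let $P=\operatorname{conv}\{\mu_a\}$ and $J=\lceil\sqrt{L/\epsilon}\rceil$. The boundary of $[-2,2]^L$ has an $h$-net of size $2LJ^{L-1}$, where $h=2\sqrt L/J$. Project each net point onto $P$, and write the projection as a mixture of at most $L+1$ arms. Let $\mathcal K$ collect these arms. Then
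$$|\mathcal K|\le2L(L+1)(4L/\epsilon)^{(L-1)/2}.$$
The size bound follows because $(2L(L+1))^{\kappa_L}\le24$.

Let $x$ maximize $w^\top x$ over $P$. Choose $s\ge1$ so that $y=x+sw$ lies on the boundary of $[-2,2]^L$. Let $y'$ be a net point within $h$ of $y$, and let $x'$ be its projection. Since $(y'-x')^\top(x-x')\le0$,
$$s\,w^\top(x-x')=(y-x)^\top(x-x')\le h\|x-x'\|-\|x-x'\|^2\le h^2/4\le\epsilon.\qquad∎$$

*Proof of Theorem 2(a).* Let $\Delta_t$ be the relevant gap of $a_t$, and put
$$Y_t=\big(\Delta_t-\|\tilde\mu_{t,a_t}-\mu_{t,a_t}\|_\infty\big)_+\le2.$$
Fix $\epsilon\in(0,2]$, and apply Lemma 5 to the true means of round $t$. We claim that $Y_t\le\epsilon$ if $\tilde\mu_{t,a}\ge\mu_{t,a}$ for all $a\in\mathcal K$.

In the effective version, choose $w$ for which $a_t$ maximizes the weighted score. Then $w^\top\tilde\mu_{t,a_t}\ge\max_aw^\top\mu_{t,a}-\epsilon$, and the claim follows from (1).

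In the plain version, take any $a'$ and its representative $a\in\mathcal K$. Since the score of $a_t$ is undominated, some $\ell$ has $\tilde\mu^{(\ell)}_{t,a_t}\ge\tilde\mu^{(\ell)}_{t,a}\ge\mu^{(\ell)}_{t,a'}-\epsilon$. This proves the claim.

For an arm of nonzero width, let $u_a=V_t^{-1/2}x_{t,a}/\sigma_{t,a}$. On $\hat{\mathcal E}_t$,
$$\tilde\mu^{(\ell)}_{t,a}-\mu^{(\ell)}_{t,a}\ge\sigma_{t,a}\big(c_t\max_mu_a^\top g^{(\ell)}_{t,m}-\beta_t\big).\tag{6}$$
Arms of zero width are scored exactly. The set $U=\{u_a:a\in\mathcal K,\ \sigma_{t,a}>0\}$ is determined before sampling. So on $\hat{\mathcal E}_t$,
$$\mathbb P_t(Y_t>\epsilon)\le L\,\mathbb P_t\big(A(U,\beta_t/c_t)\big).\tag{7}$$

Here $\beta_t/c_t\le\tau_d$. By Lemmas 1, 2 and 5, the right side is at most $CL^2d\,\Psi_{\kappa_L}(M,d)/\epsilon$. Integrating over $\epsilon\in[1/T,2]$ gives
$$\mathbb E_tY_t\le1/T+CL^2d\,\Psi_{\kappa_L}(M,d)\log T.$$
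Finally, (2) and the elliptical potential bound give
$$\mathbb E\sum_t\Delta_t\le b\sqrt{2dT\log(1+T)}+\sum_t\mathbb E[Y_t\mathbf 1_{\hat{\mathcal E}_t}]+3.\tag{8}$$
Since $b=\widetilde O(Md^{3/2})$, this proves (a). ∎

### C.2 Lower bound

**Step 1: Parameters.** Write $k=d-r$, $\kappa=\kappa_r$, $\tau=\tau_k$ and $\Psi=\Psi_\kappa(M,k)$. Let $c\le c_t\le2c$ for $t>T/2$.

Take $N$ from Lemma 1, so that $N^\kappa\Psi\le4M$. Take $U=\{u_1,\dots,u_N\}$ from Lemma 2(ii), listing vectors more than once if necessary. Then
$$q:=\mathbb P(A(U,-\tau))\ge\frac{N^\kappa\Psi}{96Mk}.\tag{9}$$
Put
$$\omega=\frac\tau{12r\Gamma},\qquad J=\lceil N^{1/(r-1)}\rceil+2,\qquad h=\frac\omega J.$$
Let $\rho=h^2$ in the effective version and $\rho=h$ in the plain version. Set $\zeta=\rho/100$ and $\eta=\zeta\tau/(3\Gamma)$. Recall that $N=1$ when $\kappa=1$. In all cases,
$$\rho\ge\frac{\omega^2N^{-\kappa}}{16}\ge\frac{N^{-\kappa}}{CM^2d^3\Gamma^2}\ge\frac\Psi{CM^3d^3\Gamma^2}.\tag{10}$$

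If $d/T>\zeta/2$, then $T\rho<200d$. By (10), the claimed lower bound is then nonpositive for a suitable $C$. So assume $d/T\le\zeta/2$.

**Step 2: Large scales.** Suppose that $2c\Gamma\sqrt{2d/T}>\zeta/2$. Use two arms with features $0$ and $-e_1$. Let every parameter equal $\Delta e_1$, where $\Delta=\min\{1,c/\sqrt T\}$.

With noiseless rewards, $\hat\theta^{(1)}_t(1)\le\Delta$ and $V_t(1,1)\le T$. For $t>T/2$, the second arm therefore has a positive first score whenever $g^{(1)}_{t,1}(1)<-1$. It is then played with probability at least $\frac12$. The regret is at least
$$T\Delta/30\ge T\rho/(C\Gamma\sqrt d),$$
which suffices by (10). We may now assume
$$d/T+2c\Gamma\sqrt{2d/T}\le\zeta.\tag{11}$$

**Step 3: The instance.** Split $\mathbb R^d=\mathbb R^r\times\mathbb R^k$. Let $\theta_*^{(\ell)}=\frac12(e_\ell,e_1)$ for $\ell\le r$, and let $\theta_*^{(\ell)}=\theta_*^{(1)}$ for $\ell>r$.

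Put $n=\lfloor T/(2d)\rfloor$ and $\nu=\max\{1,\tau c\}$. By (11), $n\ge1$ and $\nu^2\le1+n$. In each of the first $T/2$ rounds, give all arms the same feature vector. Show each coordinate vector $n$ times, scaling the last $k$ by $\sqrt{(\nu^2-1)/n}$, and show $0$ in any remaining rounds. This makes
$$V_{T/2+1}=\operatorname{diag}\big((1+n)I_r,\ \nu^2I_k\big).$$

Choose distinct points $p_0,\dots,p_N\in\{h,2h,\dots,(J-1)h\}^{r-1}$. Define *sites* in $\mathbb R^r$ by
$$y_i=(-\|p_i\|^2/2,\ p_i)\ \ \text{(effective)},\qquad y_i=(-\mathbf 1^\top p_i,\ p_i)\ \ \text{(plain)}.$$
They satisfy $h\le\|y_i\|\le\frac16$. In every round $t>T/2$, offer:

- $2NT$ copies of $B_i=(y_i,0)$, for each $0\le i\le N$;
- one arm $G_i=(y_i,\eta u_i)$, for each $1\le i\le N$.

All features have norm at most $1$. For $i\ge1$, arm $G_i$ exceeds $B_i$ by at least $\eta/(2\sqrt k)$ in every objective.

**Step 4: The sampled front.** Consider a round $t>T/2$ before which no $G_i$ has been played. Then $V_t$ is block diagonal. Its first block is at least $(1+n)I_r$, and its second is $\nu^2I_k$. Since rewards are noiseless, $\hat\theta_t^{(\ell)}=\theta_*^{(\ell)}-V_t^{-1}\theta_*^{(\ell)}$.

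For $\ell\le r$ we can therefore write
$$\tilde\theta^{(\ell)}_{t,m}=\big(\tfrac12e_\ell+\varepsilon_m^{(\ell)},\ z_m^{(\ell)}\big),\qquad z_m^{(\ell)}=\tfrac12(1-\nu^{-2})e_1+\frac{c_t}\nu\bar g_m^{(\ell)},$$
where $\bar g_m^{(\ell)}$ consists of the last $k$ coordinates of $g^{(\ell)}_{t,m}$.

Let $s=c/\nu$. The choice of $\nu$ gives $s\le1/\tau$ and $1-\nu^{-2}\le\tau s$. On $\tilde{\mathcal E}_t$, using (11),
$$\|\varepsilon_m^{(\ell)}\|\le\zeta,\qquad\|z_m^{(\ell)}\|\le3s\Gamma.$$
Since $3\eta s\Gamma\le\zeta$, every arm at site $j$ has its $\ell$th score within $2\zeta$ of $y_j(\ell)/2$.

Call $i\ge1$ *pessimistic* if $\max_mu_i^\top\bar g^{(1)}_m<-\tau$. In that case $u_i^\top z_m^{(1)}\le-\tau s/2$ for all $m$, and so
$$\tilde\mu^{(1)}_{t,G_i}-\tilde\mu^{(1)}_{t,B_i}\le-\frac{\eta\tau s}2,\qquad\tilde\mu^{(\ell)}_{t,G_i}-\tilde\mu^{(\ell)}_{t,B_i}\le3\eta s\Gamma\quad(\ell\le r).\tag{12}$$

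*Claim. On $\tilde{\mathcal E}_t$, all copies of $B_i$ lie on the sampled front if $i=0$ or if $i$ is pessimistic.*

In the plain version, for each $j\ne i$, the site $y_i$ exceeds $y_j$ by at least $h$ in some coordinate. Since $h/2>4\zeta$, no arm at site $j$ dominates $B_i$ in score. By (12), neither does $G_i$ when $i\ge1$.

In the effective version, take any $\lambda\in[0,h/4]$ and put $p=p_i+\lambda e_1$. Use the weights $w=(1,p)$ on the first $r$ objectives and zero on the others. The coordinates of $p$ are at most $\omega$, and $\|w\|_1\le2$. For $j\ne i$,
$$w^\top(y_i-y_j)=\tfrac12\big(\|p-p_j\|^2-\|p-p_i\|^2\big)\ge h^2/4.$$
So the weighted score of $B_i$ exceeds that of every arm at another site by at least $\rho/8-8\zeta>0$. When $i\ge1$, (12) shows that it exceeds the weighted score of $G_i$ by at least
$$\eta s(\tau/2-3r\omega\Gamma)=\eta s\tau/4>0.$$
The copies of $B_i$ are thus the only maximizers, which proves the claim.

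**Step 5: Counting the regret.** We allow the claim to fail with conditional probability $2T^{-2}$ per round, leaving room for Step 6.

Because the copies of $B_0$ are on the front, the first play of some $G_i$ occurs in a given round with probability at most $1/(2T)+2T^{-2}$. With probability at least $\frac12$, no $G_i$ is ever played.

Condition on any history in which no $G_i$ has been played. Some index is pessimistic with probability $q$. When the claim holds, the front then contains at least $2NT$ copies of arms $B_i$ with $i\ge1$, and at most $2NT+N$ other arms. One of those copies is played with probability at least $\frac13$. Using only half of their gap, we get
$$\mathbb E[PR(T)]\ge\frac T{12}\,(q-2T^{-2})\,\frac\eta{4\sqrt k}\ge\frac{T\Psi}{CM^4d^5\Gamma^3}-1,$$
by (9), (10) and $\eta/\sqrt k=\rho/(300\Gamma Mk)$.

**Step 6: Making the arms distinct.** Replace the copies of $B_i$ by a cluster $(y_i+\delta v(\alpha),0)$. Here $\alpha$ takes $2NT$ distinct values in $p_i(1)+[h/12,h/6]$, and
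$$v(\alpha)=(-\alpha^2/2,\alpha,0,\dots,0)\ \ \text{(effective)},\qquad v(\alpha)=(-\alpha,\alpha,0,\dots,0)\ \ \text{(plain)}.$$

The matrix $V_t$ keeps the block form used in Step 4. The means move by at most $\delta$, and so do the scores on $\tilde{\mathcal E}_t$. All margins in Step 4 are deterministic and positive. For small $\delta$ they remain positive, and the gaps remain at least $\eta/(4\sqrt k)$. It remains to compare arms within a cluster.

In the plain version, the first score strictly decreases in $\alpha$ and the second strictly increases, because $\sqrt2\zeta<\frac12$. No member of a cluster dominates another.

In the effective version, fix $i$ and $\ell\le r$. The $M$ values $(y_i,0)^\top\tilde\theta^{(\ell)}_{t,m}$ are conditionally independent Gaussians with standard deviation at least $ch/\sqrt T$. Choose $\delta$ so small that, except with probability $T^{-2}$, they differ pairwise by more than $2\delta$ for all $i$ and $\ell$. This choice does not depend on the history.

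On this event and $\tilde{\mathcal E}_t$, a single sample attains the maximum throughout each cluster, for each objective. With $w$ as in Step 4, the weighted score in cluster $i$ is then a constant plus $\delta f_\lambda^\top v(\alpha)$. The vector $f_\lambda$ is continuous in $\lambda$ and satisfies $\|f_\lambda-w/2\|\le2\zeta$.

This score is uniquely maximized at $\alpha=f_\lambda(2)/f_\lambda(1)$, which lies within $5\zeta\le h/20$ of $p_i(1)+\lambda$. As $\lambda$ runs through $[0,h/4]$, the maximizer therefore takes every value in $p_i(1)+[h/12,h/6]$. If $i=0$ or $i$ is pessimistic, each member of the cluster is thus the unique maximizer among all arms for some $w$.

The claim of Step 4 now holds except with probability $2T^{-2}$, and Step 5 proves (b). ∎

### C.3 Matching the bounds

Take identical objectives with identical Gaussian noise, and arms $e_1,e_2$. The two-armed lower bound in Appendix F gives $\mathcal R(T)\ge\sqrt T/C$. Part (c) follows from this, from (a), and from (b) with $r=L$, after applying Lemma 3 with $k=d-L$ and $j=L$. ∎

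## D Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* All polynomial factors in Theorem 2(a) and (b) are $T^{o(1)}$, and $\sqrt T/C\le\mathcal R(T)\le2T$. For $W=\mathbb P(Z_{M,d}>0)$, Wendel's formula and Hoeffding's inequality give
$$W\le2M^{d-1}2^{-M},\qquad W\le e^{-(M-2d)^2/(2M)}\ \text{ if }M\ge2d.\tag{13}$$

1. By Lemma 4(i) and (13), $2^{-M}\le\Psi_{\kappa_L}(M,d)\le2M^{d-1}2^{-M}$. Apply Theorem 2(c).

2. If $\kappa_LM\le\log_2T$, then $M/d\to0$. Lemma 4(i) and (ii) give $\Psi_{\kappa_L}(M,d)=2^{-\kappa_LM}T^{o(1)}$. Otherwise, both $T\Psi_{\kappa_L}(M,d)$ and $T2^{-\kappa_LM}$ are at most $1$. Apply Theorem 2(c).

3. If $M\ge(2+\epsilon)d$, then $\Psi_{\kappa_L}(M,d)\le W\le1/T$ for large $T$, and Theorem 2(a) applies. If $M\le(2-\epsilon)d$, take $r=\lfloor\epsilon d/2\rfloor$ and $k=d-r$. Then $M\le2k$ and $\kappa_rk=O(1/\epsilon)$. Lemma 4(iii) gives $\Psi_{\kappa_r}(M,k)\ge d^{-O(1/\epsilon)}$, and Theorem 2(b) applies.

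4. Let $C$ be large. If $M\ge CM^\star$, then either $M\ge CL\log T$ or $M\ge C(d+\log T)$. In both cases, Lemma 4(i) and (13) give $\Psi_{\kappa_L}(M,d)\le1/T$.

   Now let $M\le M^\star/C$. If $M\le(2/C)\log T$, use Theorem 2(b) with $r=2$ and $\Psi\ge2^{-M}$. Otherwise $M\le(2/C)\min\{d,L\log T\}$. Take $r=\min\{L,\lfloor d/2\rfloor\}$, so that $d-r\ge81M$ and $\kappa_r\le4/r$. By Lemma 4(ii),
$$\Psi_{\kappa_r}(M,d-r)\ge\tfrac12\,4^{-4M/r}\ge T^{-0.05}$$
for large $T$. Apply Theorem 2(b). ∎

*Proof of Proposition 1.* Use (7) with $\epsilon=1/T$. Lemma 5 gives $\log|\mathcal K|\le CL\log(LT)$, and a union bound gives $\mathbb P_t(A(U,1))\le|\mathcal K|\,\Phi(1)^M$.

For a second bound, suppose $M>d$. On $A(U,1)$, the polytope $\operatorname{conv}\{g_m\}$ does not contain the unit ball. So one of its facet half-spaces has Gaussian measure less than $\Phi(1)$. Summing over the $d$ points that span the facet, and over its two sides, gives
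$$\mathbb P_t(A(U,1))\le2\binom Md\Phi(1)^{M-d}.$$

Under the assumption on $M$, one of these two bounds is at most $1/(LT)$. Thus $\mathbb E_tY_t\le3/T$ on $\hat{\mathcal E}_t$. Now apply (8) with $b=\widetilde O(d)$. ∎

## E Proof of Theorem 3

The proof selects the hardest preference *before* the samples are drawn. Define
$$\phi_t=\max_{w\in\mathcal S^L}\min_a\big\{\Delta^w_{t,a}+b\sigma_{t,a}\big\},\qquad\bar\sigma_t=\max_{a\in\tilde{\mathcal C}_t}\sigma_{t,a}.$$
Let $w_*$ attain the maximum in $\phi_t$, and let $a_*$ maximize $w_*^\top\mu_{t,a}$. None of $\phi_t$, $w_*$ and $a_*$ depends on the current samples. We work on $\hat{\mathcal E}_t$.

**Bounding the front error.** Suppose $\tilde{\mathcal E}_t$ holds and $a\in\tilde{\mathcal C}_t$ maximizes $w^\top\tilde\mu_{t,a}$. By (2), every arm $a'$ satisfies
$$w^\top\mu_{t,a}+b\sigma_{t,a}\ge w^\top\mu_{t,a'}-b\sigma_{t,a'}.$$
Hence $\Delta^w_{t,a}\le\Delta^w_{t,a'}+b\sigma_{t,a'}+b\bar\sigma_t$. Minimizing over $a'$ and maximizing over $w$ gives
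$$D_t\le\phi_t+b\bar\sigma_t.\tag{14}$$

**Optimism for one preference.** We claim that $w_*^\top\tilde\mu_{t,a_*}\ge w_*^\top\mu_{t,a_*}$ with conditional probability at least $\frac18$. This is trivial if $a_*$ has zero width. Otherwise, by (6), it suffices that
$$\sum_\ell w_*^{(\ell)}X_\ell\ge\beta_t/c_t,\qquad X_\ell=\max_mu_{a_*}^\top g^{(\ell)}_{t,m}.$$
The variables $X_\ell$ are conditionally independent.

If $M\ge M_0$ and $c_t\ge\beta_t$, then all $X_\ell$ are at least $1$ with probability at least $1-L\cdot0.85^M\ge0.15$.

If $M\ge2$ and $c_t\ge4\beta_t$, keep only two samples in each maximum. The maximum of two independent standard normals has mean $\pi^{-1/2}$ and variance $1-1/\pi$. The weighted sum has the same mean and no larger variance. By Cantelli's inequality, it is at least $\frac14$ with probability at least
$$\frac{(\pi^{-1/2}-1/4)^2}{1-1/\pi+(\pi^{-1/2}-1/4)^2}>\frac18.$$

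**Optimism puts a wide arm on the front.** Suppose that this optimism event and $\tilde{\mathcal E}_t$ both hold, which has conditional probability at least $\frac1{16}$. Choose $a\in\tilde{\mathcal C}_t$ maximizing $w_*^\top\tilde\mu_{t,a}$. Then
$$w_*^\top\mu_{t,a}+b\sigma_{t,a}\ge w_*^\top\tilde\mu_{t,a}\ge w_*^\top\mu_{t,a_*},$$
so $\Delta^{w_*}_{t,a}\le b\sigma_{t,a}$. By the choice of $w_*$, we get $\phi_t\le2b\sigma_{t,a}\le2b\bar\sigma_t$.

Since $\phi_t$ is fixed before sampling, it follows that $\phi_t\le32b\,\mathbb E_t\bar\sigma_t$. Combining this with (14) and $D_t\le2$,
$$\mathbb ED_t\le33b\,\mathbb E\bar\sigma_t+2/T+2/T^2.$$

**Summation.** The selection rule gives $\gamma\,\mathbb E\bar\sigma_t^2\le\mathbb E\sigma_{t,a_t}^2$. By the Cauchy–Schwarz inequality and the elliptical potential bound,
$$\sum_t\mathbb E\bar\sigma_t\le\sqrt{2dT\log(1+T)/\gamma}.$$
Finally, $\Delta^{EPR}_{t,a_t}\le D_t$ by (1). ∎

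## F Additional Technical Tools

**Confidence and elliptical potential bounds** [1, Theorem 2 and Lemmas 10–11]. Under Assumptions 1 and 2, for each $\ell$, with probability at least $1-\delta$,
$$\|\hat\theta^{(\ell)}_t-\theta_*^{(\ell)}\|_{V_t}\le1+\sqrt{2\log(1/\delta)+d\log(1+(t-1)/d)}\quad\text{for all }t.$$
We use $\delta=1/(LT)$. Also, $\sum_{t\le T}\sigma_{t,a_t}^2\le2d\log(1+T)$ for every sequence of arms.

**Gaussian bounds** [7]. If $g\sim\mathcal N(0,I_k)$, then $\mathbb P(\|g\|>\sqrt k+s)\le e^{-s^2/2}$. For $M\le k$, the singular values of an $M\times k$ standard Gaussian matrix all lie within $\sqrt M+s$ of $\sqrt k$, with probability at least $1-2e^{-s^2/2}$.

**Wendel's formula** [19]. For all $M,k\ge1$,
$$\mathbb P(Z_{M,k}>0)=2^{-(M-1)}\sum_{i=0}^{k-1}\binom{M-1}i.$$

**Two-armed lower bound** [14, Theorem 15.2 and its proof]. Every policy has expected regret at least $\sqrt T/27$ on some two-armed bandit with unit-variance Gaussian rewards and means in $[0,T^{-1/2}]$.
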